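# The Transfer Principle for Center-Outward Lorenz Curves: only one Gini index survives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallin and Mordant (2022) summarize a multivariate distribution by two curves, its center-outward Lorenz function and its Lorenz potential function. We determine all indices computed from these curves that satisfy the transfer principle, that is, do not decrease under mean-preserving spreads. In dimension one there is an infinite-dimensional family of them. In dimension two and higher we show that, for a given mean, there is exactly one, up to monotone transformations and the treatment of ties: the area above the Lorenz potential function. No additivity, independence, or continuity axiom is imposed. As a consequence, only constant indices combine the transfer principle with invariance under changes of measurement units. The characterization holds for compactly supported distributions on any open convex domain. On the whole space it holds under a finite moment of some order larger than one, and this condition is sharp.

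**Keywords:** Center-outward quantiles, Measure transportation, Convex order, Transfer principle, Gini index.

## 1. Introduction

### 1.1. Lorenz curves and the principle of transfers

Since Dalton (1920), a basic requirement on an inequality index has been that equalizing transfers should not increase it. The univariate Lorenz curve owes much of its success to the fact that each of its ordinates responds to such transfers in the right direction. A practitioner may therefore weight the ranks in many ways, and the Gini coefficient is one legitimate choice among many.

Hallin and Mordant (2022) extended Lorenz curves to several attributes by means of the center-outward quantiles of Chernozhukov et al. (2017) and Hallin et al. (2021). They associate with a random vector $X$ a vector-valued Lorenz function $L_{X\pm}$ and a real-valued Lorenz potential function $\Lambda_{X\pm}$, and derive Gini and Pietra indices from both. They do not discuss the effect of transfers. This suggests a question which, to our knowledge, has not been asked: *which functions of the pair $(L_{X\pm},\Lambda_{X\pm})$ satisfy the transfer principle?*

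The answer involves the single number

$$\Gamma_X:=\Lambda_{X\pm}(1)-\int_0^1\Lambda_{X\pm}(u)\,du .$$

We prove that, in dimension $d\ge2$, an arbitrary function $I$ of the two curves satisfies the transfer principle if and only if

$$\mathbb EX=\mathbb EY\ \text{ and }\ \Gamma_X<\Gamma_Y\quad\Longrightarrow\quad I(X)\le I(Y). \tag{1.1}$$

The freedom to weight the ranks thus disappears as soon as there are two attributes. Two such indices never rank in strictly opposite ways a pair of distributions with the same mean and different values of $\Gamma$. In dimension one, $\Gamma_X$ is the mean times the classical Gini coefficient.

### 1.2. Organisation of the paper

Section 2 reviews earlier work. Section 3 recalls the center-outward curves and relates them to the convex order, first for $d=1$ and then in general. Section 4 states the main result, Proposition 2, and its consequences. The proof is given in Section 5 for compactly supported distributions and in Section 6 for unbounded ones. Section 7 comments on estimation.

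## 2. A brief history of the transfer principle

### 2.1. The single-output case

For integrable random vectors, write $X\le_{\rm cx}Y$, and call $Y$ a *mean-preserving spread* of $X$, if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$. By Strassen (1965), this holds if and only if there is a coupling with $\mathbb E[Y\mid X]=X$. For positive variables with equal means, it is equivalent to the pointwise ordering of the Lorenz curves (Atkinson, 1970).

Every nonnegatively weighted area between the Lorenz curve and the diagonal therefore respects this order (Mehran, 1976). Further axioms are needed to single out the Gini coefficient; see Aaberge (2001).

### 2.2. The multivariate case: earlier results

With several attributes, monotonicity with respect to $\le_{\rm cx}$ is the population form of the uniform majorization principle of Kolm (1977). This is what we call the transfer principle. Many indices satisfy it, among them the expectations of convex functions and the Gini mean difference of Koshevoy and Mosler (1997).

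The work closest to ours is that of Ekeland, Galichon, and Henry (2012) and Galichon and Henry (2012). The former characterize the maximal correlation functionals of Rüschendorf (2006), of which $\Gamma$ is one, by coherence and comonotonic additivity. The latter derive from a comonotonic independence axiom the functionals that are *linear* in the vector quantile function. They characterize the risk-averse ones, and maximal correlation again emerges.

The functional $\Gamma$ and its special role among linear functionals are due to these authors. What is new here is that, for indices computed from the center-outward curves, linearity and all regularity can be dispensed with. Proposition 2 identifies the whole ordering that transfers induce on the curves. Our proofs do not use the earlier characterizations.

Fan et al. (2022) study a transportation-based Lorenz map on the unit cube and the transfers compatible with its pointwise ordering. Their map determines the distribution, so every index is a function of it and our question does not arise.

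## 3. Center-outward Lorenz functions and the convex order

### 3.1. Lorenz and Lorenz potential functions

Let $\mathbb S_d$ be the open unit ball, $\overline{\mathbb S}_d$ its closure, and $\mathcal S_{d-1}$ the unit sphere. Let $U=RS$, where $R$ and $S$ are independent and uniform on $[0,1]$ and $\mathcal S_{d-1}$, respectively. The density $\rho(z)$ of $U$ is proportional to $|z|^{1-d}$.

By McCann (1995), for each random vector $X$ there is a unique convex function $\psi=\psi_X$ on $\mathbb S_d$ with $\psi(0)=0$ such that $\nabla\psi(U)$ has the law of $X$. All random vectors below are integrable, and $\mu_X:=\mathbb EX$.

**Definition 1** (Hallin and Mordant, 2022). The absolute *center-outward Lorenz function* and *Lorenz potential function* of $X$ are

$$L_{X\pm}(u):=\mathbb E[\nabla\psi(U)\mathbf 1_{\{R\le u\}}],\qquad \Lambda_{X\pm}(u):=\mathbb E\psi(uS)=\mathbb E[S\cdot\nabla\psi(U)\mathbf 1_{\{R\le u\}}],$$

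for $0\le u\le1$. At $u=1$, the last expression is used.

We write $X\approx Y$ if both curves coincide. Translating $X$ by $a$ adds $ua$ to $L_{X\pm}(u)$ and leaves $\Lambda_{X\pm}$ unchanged. With $\overline\Lambda_X(u):=\Lambda_{X\pm}(1)-\Lambda_{X\pm}(u)$, Fubini's theorem gives

$$\mu_X=L_{X\pm}(1),\qquad \Gamma_X=\int_0^1\overline\Lambda_X(u)\,du=\gamma(\psi_X),\qquad\text{where }\gamma(\psi):=\mathbb E[U\cdot\nabla\psi(U)].$$

In terms of Hallin and Mordant's Gini potential index $G^\Lambda_{X\pm}$, we have $\Gamma_X=\Lambda_{X\pm}(1)(1+G^\Lambda_{X\pm})/2$.

### 3.2. The univariate case

For $d=1$, with $Q$ the usual quantile function,

$$\overline\Lambda_X(u)=\int_{(1+u)/2}^1Q(t)\,dt-\int_0^{(1-u)/2}Q(t)\,dt .$$

A mean-preserving spread raises the first integral and lowers the second. Hence every ordinate $\overline\Lambda_X(u)$ satisfies the transfer principle.

### 3.3. The multivariate case

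Spherical distributions suggest that the same might hold in any dimension. If $X=\mu+q(R)S$ with $q$ nonnegative and nondecreasing, then

$$\overline\Lambda_X(u)=\int_u^1q(r)\,dr,\qquad \Gamma_X=\int_0^1rq(r)\,dr. \tag{3.1}$$

Among such laws with a common center, $\le_{\rm cx}$ is the increasing convex order of the radii (see Guéant, 2026, Proposition 3), that is, the pointwise order of the functions $\overline\Lambda$. We shall see that only the following standard properties remain for general laws.

**Proposition 1.** *The functional $\Gamma$ is translation invariant and positively homogeneous, and $|\Gamma_X-\Gamma_Y|\le\mathbb E|X-Y|$. If $X\le_{\rm cx}Y$, then $\Gamma_X\le\Gamma_Y$, with equality only if $X$ and $Y$ have the same law.*

*Proof.* The convex conjugate $\psi_Y^*$ is 1-Lipschitz. Under any coupling, $U\cdot Y\le\psi_Y(U)+\psi_Y^*(Y)$, with almost sure equality exactly when $Y=\nabla\psi_Y(U)$. So $\Gamma_Y$ is the maximum of $\mathbb E[U\cdot Y]$ over all couplings, and the maximizer is unique. The first three claims follow.

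If $X\le_{\rm cx}Y$, take $X=\nabla\psi_X(U)$ and, by Strassen's theorem, $\mathbb E[Y\mid U]=X$. Then $\Gamma_X=\mathbb E[U\cdot Y]\le\Gamma_Y$. In case of equality, $Y$ is a function of $U$, so $Y=X$. ∎

In particular, $\Gamma_X>0$ unless $X$ is constant.

## 4. Center-outward indices satisfying the transfer principle

### 4.1. A characterization

From now on, $d\ge2$. We consider two kinds of classes of absolutely continuous distributions:

- $\mathcal P_c(\mathcal X)$ consists of those with compact support in a given open convex set $\mathcal X\subseteq\mathbb R^d$, such as the positive orthant or the open unit cube;
- $\mathcal P_{1+}$ consists of those on $\mathbb R^d$ with $\mathbb E|X|^p<\infty$ for some $p>1$.

We write $X\in\mathcal P$ when the law of $X$ belongs to the class $\mathcal P$.

**Definition 2.** Call $I:\mathcal P\to\mathbb R$ a *center-outward index* if $X\approx Y$ implies $I(X)=I(Y)$. Say that it satisfies the *transfer principle* if $X\le_{\rm cx}Y$ implies $I(X)\le I(Y)$.

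**Definition 3.** Write $X\rightsquigarrow Y$ if there is a finite chain $X=X_0,X_1,\dots,X_N=Y$ in $\mathcal P$ such that, for each $i$, either $X_i\le_{\rm cx}X_{i+1}$ or $X_i\approx X_{i+1}$.

Our main result is the following.

**Proposition 2.** *Let $d\ge2$, let $\mathcal P$ be $\mathcal P_c(\mathcal X)$ or $\mathcal P_{1+}$, and let $X,Y\in\mathcal P$. Then $X\rightsquigarrow Y$ if and only if either $X\approx Y$, or $\mu_X=\mu_Y$ and $\Gamma_X<\Gamma_Y$.*

Necessity follows from Proposition 1, applied to each link of the chain. Sufficiency is proved in Sections 5 and 6.

**Proposition 3.** *On either class, a center-outward index $I$ satisfies the transfer principle if and only if (1.1) holds. Suppose, in addition, that $t\mapsto I(\mu_X+t(X-\mu_X))$ is left-continuous at $t=1$ for every $X$. Then the transfer principle holds if and only if*

$$I(X)=\Phi(\mu_X,\Gamma_X)$$

*for some function $\Phi$ that is nondecreasing in its second argument.*

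*Proof.* An index satisfying the principle is nondecreasing along chains, so Proposition 2 gives (1.1). The converse follows from Proposition 1.

Now let $\mu_X=\mu_Y$ and $\Gamma_X=\Gamma_Y$. By (1.1), $I(\mu_X+t(X-\mu_X))\le I(Y)$ for $0<t<1$. Left-continuity gives $I(X)\le I(Y)$, and equality follows by symmetry. ∎

### 4.2. Rank weights and measurement units

Both parts of the next proposition are false for $d=1$. Part (i) is in line with the linear theory of Galichon and Henry (2012).

**Proposition 4.** *(i) Let $\omega$ be a probability measure on $[0,1)$. The index $\int\overline\Lambda_X\,d\omega$ satisfies the transfer principle if and only if $\omega$ is uniform. In particular, no ordinate $\overline\Lambda_X(u)$ with $u<1$ does.*

*(ii) Let $I$ be a center-outward index on $\mathcal P_c((0,\infty)^d)$ satisfying the transfer principle. If $I(DX)=I(X)$ for all $X$ and all positive diagonal matrices $D$, then $I$ is constant.*

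*Proof.* (i) The uniform measure yields $\Gamma$. Otherwise, the functions $r$ and $\omega([0,r))$ are linearly independent on $(0,1)$. Some $w\in C_c^\infty(0,1)$ then satisfies

$$\int rw(r)\,dr>0>\int\omega([0,r))w(r)\,dr .$$

In (3.1), replace $q(r)=ar$ by $a(r+\varepsilon w(r))$, with $a,\varepsilon>0$ small. This increases $\Gamma$ and decreases the index, in violation of (1.1).

(ii) Take any $X$ and $Y$, rescaled so that both means equal $\mathbf 1=(1,\dots,1)$. For small $t>0$, the vector

$$W:=\mathbf 1+\operatorname{diag}(1+t,t,\dots,t)(X-\mathbf 1)$$

belongs to the class. With $P_i$ the projection onto the $i$th axis, it satisfies $\Gamma_{P_1X}<\Gamma_{P_1W}$ and $\Gamma_{P_2W}<\Gamma_{P_2Y}$. By Proposition 1, these inequalities persist when $P_i$ is replaced by $D_i=P_i+\varepsilon\,\mathrm{Id}$ with $\varepsilon$ small. Then (1.1) gives

$$I(X)=I(D_1X)\le I(D_1W)=I(D_2W)\le I(D_2Y)=I(Y).$$

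Since $X$ and $Y$ are arbitrary, $I$ is constant. ∎

**Remark 1.** Units must therefore be removed *before* the transport is computed. Let $X\oslash\mu_X$ denote componentwise division. The index $\Gamma_{X\oslash\mu_X}$ is unit-free, satisfies the transfer principle, and equals the Gini coefficient for $d=1$. Since chains preserve the mean, it is unique, in the sense of Proposition 3, among the indices computed from the curves of $X\oslash\mu_X$.

## 5. Compactly supported distributions

The proof adds to the potential a fine corrugation that neither curve detects. This makes the Hessian highly anisotropic in thin layers, where a mean-preserving spread can then move the curves at almost no cost in $\Gamma$. The use of rapidly oscillating plane waves is borrowed from Nash (1954).

### 5.1. Preliminaries

After a translation, all vectors are centered and $0\in\mathcal X$. A *test function* is a smooth Lipschitz convex function $f\ge0$ with $f(0)=0$. By approximation and subtraction of a tangent plane, test functions suffice to check $\le_{\rm cx}$ between centered vectors. They satisfy $f(\lambda x)\le\lambda f(x)$ for $0\le\lambda\le1$.

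Let $\mathcal D(W)$ be the interior of the convex hull of the support of $W$. It contains $0$ when $W$ is centered and absolutely continuous.

**Proposition 5.** *Let $W$ be centered and absolutely continuous.*

*(i) For each compact $K\subset\mathcal D(W)$ there is a constant $C$ such that*

$$\sup_K\,(f+|\nabla f|)\le C\,\mathbb Ef(W')$$

*for all test functions $f$ and all $W'$ whose law lies in some weak neighborhood of that of $W$.*

*(ii) Suppose that $W$ is bounded. Let $W_n$ be centered, with $\mathbb E|W_n-W|\to0$ and $\operatorname{dist}(W_n,\mathcal D(W))\to0$ uniformly. For each $\lambda\in(0,1)$ and all large $n$, we have $\lambda W\le_{\rm cx}W_n$ and $\lambda W_n\le_{\rm cx}W$.*

*Proof.* (i) The set $K$ lies in the interior of the convex hull of finitely many support points. Choose open balls around them so small that any selection of one point per ball has a convex hull containing a fixed neighborhood of $K$. For $W'$ near $W$, each ball has probability at least some $c>0$, and so contains a point where $f\le\mathbb Ef(W')/c$. Convexity extends this bound to the neighborhood of $K$, and the gradient bound follows.

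(ii) For large $n$, both $\lambda W$ and $\lambda W_n$ take values in a fixed compact convex subset of $\mathcal D(W)$. By (i), uniformly in $f$,

$$|\mathbb Ef(\lambda W)-\mathbb Ef(\lambda W_n)|\le o(1)\min\{\mathbb Ef(W),\mathbb Ef(W_n)\}.$$

Both claims now follow from $f(\lambda x)\le\lambda f(x)$. ∎

Call $\psi\in C^\infty(\overline{\mathbb S}_d)$ *regular* if its Hessian is positive definite on $\overline{\mathbb S}_d$, $\mathbb E\nabla\psi(U)=0$, and $\nabla\psi(\overline{\mathbb S}_d)\subset\mathcal X$. Regular potentials form a convex set. We ignore additive constants and identify $\psi$ with $\nabla\psi(U)\in\mathcal P_c(\mathcal X)$.

Write $\psi\preceq\psi'$ if $\lambda\psi\rightsquigarrow\psi'$ for every $\lambda\in(0,1)$. A chain remains a chain when multiplied by such a $\lambda$, so $\preceq$ is transitive. Among regular potentials, it is also closed under $C^1$ limits. Indeed, if $\psi_n\preceq\psi_n'$, $\psi_n\to\psi$, and $\psi'_n\to\psi'$, then Proposition 5(ii) gives, for large $n$,

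$$\lambda^3\psi\le_{\rm cx}\lambda^2\psi_n\rightsquigarrow\lambda\psi_n'\le_{\rm cx}\psi' .$$

Call $w\in C^\infty(\overline{\mathbb S}_d)$ *invisible* if $\mathbb Ew(rS)=0$ and $\mathbb E[w(rS)S]=0$ for all $r$. The divergence theorem then gives $\int_{|z|<r}\nabla w\,dz=0$ for all $r$, hence $\mathbb E\nabla w(rS)=0$. Two potentials that differ by an invisible function therefore have the same curves.

For smooth $w$ vanishing near the origin, put

$$\Pi w(rs):=\mathbb Ew(rS)+d\,s\cdot\mathbb E[w(rS)S],\qquad s\in\mathcal S_{d-1}.$$

Then $w-\Pi w$ is invisible, and $|\Pi w(rs)|\le(d+1)\mathbb E|w(rS)|$.

Finally, let $F$ be continuous on $\mathbb R^2$ and 1-periodic in each variable, let $\xi,\xi'$ be linearly independent, and let $w$ be continuous. Then

$$\mathbb E[F(\ell\xi\cdot S,\ell\xi'\cdot S)\,w(S)]\longrightarrow\mathbb Ew(S)\int_{[0,1]^2}F\qquad\text{as }\ell\to\infty. \tag{5.1}$$

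For trigonometric polynomials this is the Riemann–Lebesgue lemma, because $v\cdot S$ has a density when $v\ne0$ and $d\ge2$. The general case follows by uniform approximation.

### 5.2. Corrugated potentials

The divergence of a matrix field is taken row by row. Inside an expectation, fields on the ball are evaluated at $U$.

**Proposition 6.** *Let $\psi_t=\psi_0+t\eta$, $0\le t\le1$, be regular. Let $A$ be a smooth trace-free matrix field supported in the interior of $K=\{r_0\le|z|\le r_1\}$, where $0<r_0<r_1<1$. For every $\varepsilon>0$ there are invisible functions $\theta,\zeta$, supported in $K$, such that $|\nabla\theta|\le\varepsilon$, every $\psi_t+\theta$ is regular, and*

$$\int V\cdot\operatorname{div}A\,dz+\mathbb E[V\cdot\nabla\zeta]\ge-\varepsilon\sup_K|V| \tag{5.2}$$

*whenever $V=\nabla f\circ\nabla(\psi_t+\theta)$ for some $t\in[0,1]$ and some test function $f$.*

*Proof.* The matrices $\xi\tau^\top$, with $\xi,\tau$ orthogonal unit vectors, span the trace-free matrices. Choose a basis $\xi_j\tau_j^\top$, $1\le j\le J$, among them. After rotating each pair slightly, we may assume that no two $\xi_j$ are parallel. Write $A=\sum_jb_j\xi_j\tau_j^\top$, so that $\operatorname{div}A=\sum_j(\partial_{\tau_j}b_j)\xi_j$.

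Fix a smooth radial cutoff $0\le\chi\le1$, supported in $K$ and equal to one on the support of $A$. Fix $\alpha>0$ with $\nabla^2\psi_t\ge3\alpha\,\mathrm{Id}$ for all $t$.

Let $m$ be a smooth, positive, 1-periodic function with mean one, and put $\sigma:=\int_0^1\sqrt m\le1$. By concentrating $m$, we can make $\sigma$ arbitrarily small. Let $M$ be periodic with $M''=m-1$, and set $m_j(z):=m(n\xi_j\cdot z)$. Below, constants $C$ do not depend on $m,n,t,f$. Constants $C_m$ may depend on $m$, but not on $n,t,f$.

*Step 1: the corrugation.* Define

$$\theta^0(z):=\frac{\alpha}{Jn^2}\,\chi(z)\sum_jM(n\xi_j\cdot z),\qquad\theta:=\theta^0-\Pi\theta^0 .$$

For fixed $m$ and $n\to\infty$, we have $\theta^0\to0$ in $C^1$ and

$$\nabla^2\theta^0=\frac\alpha J\,\chi\sum_j(m_j-1)\xi_j\xi_j^\top+O(1/n).$$

Since $m-1$ has mean zero, (5.1) shows that the second derivatives of $r\mapsto\mathbb E\theta^0(rS)$ and $r\mapsto\mathbb E[\theta^0(rS)S]$ tend to zero uniformly on $[r_0,r_1]$. Hence $\Pi\theta^0\to0$ in $C^2$. For large $n$, the Hessian $H:=\nabla^2(\psi_t+\theta)$ therefore satisfies

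$$\alpha\,\mathrm{Id}\le H-\frac\alpha J\,\chi\sum_jm_j\xi_j\xi_j^\top\le C\,\mathrm{Id}. \tag{5.3}$$

For large $n$, moreover, $|\nabla\theta|\le\varepsilon$ and all $\psi_t+\theta$ are regular.

*Step 2: pointwise bounds.* The Jacobian matrix of $V$ is $BH$, where $B=(\nabla^2f)\circ\nabla(\psi_t+\theta)$ is positive semidefinite. So is $H^{1/2}BH^{1/2}$, whose trace is $\operatorname{div}V$. It follows that $\operatorname{div}V\ge0$ and that, for all vectors $\xi,v$,

$$|\xi\cdot\partial_vV|=|\xi^\top BHv|\le(\xi^\top H^{-1}\xi)^{1/2}(v^\top Hv)^{1/2}\operatorname{div}V .$$

On the support of $A$, (5.3) and $\tau_j\perp\xi_j$ give $\xi_j^\top H^{-1}\xi_j\le C/m_j$ and $\tau_j^\top H\tau_j\le C(1+\sum_{i\ne j}m_i)$. On that support, therefore,

$$m_j|\xi_j\cdot\partial_{\tau_j}V|\le C\sqrt{m_j}\Big(1+\sum_{i\ne j}\sqrt{m_i}\Big)\operatorname{div}V,\qquad|\xi_j\cdot\partial_{\xi_j}V|\le C_m\operatorname{div}V. \tag{5.4}$$

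We also have

$$0\le\int\chi\operatorname{div}V=-\int\nabla\chi\cdot V\le C\sup_K|V|. \tag{5.5}$$

*Step 3: concentration on the layers.* Use the identities $1=m_j-n^{-1}\partial_{\xi_j}[M'(n\xi_j\cdot z)]$ and $\partial_{\tau_j}m_j=0$. Integration by parts yields

$$\int(\partial_{\tau_j}b_j)\,\xi_j\cdot V=-\int b_jm_j\,\xi_j\cdot\partial_{\tau_j}V+\frac1n\int M'(n\xi_j\cdot z)\,\partial_{\xi_j}\big[(\partial_{\tau_j}b_j)\,\xi_j\cdot V\big].$$

Sum over $j$ and apply (5.4) and (5.5). We obtain

$$\Big|\int V\cdot\operatorname{div}A\Big|\le\int g\rho\operatorname{div}V+\frac{C_m}n\sup_K|V|, \tag{5.6}$$

where $g$ is the smooth nonnegative function

$$g:=C\chi\sum_j\sqrt{m_j}\Big(1+\sum_{i\ne j}\sqrt{m_i}\Big).$$

It depends on neither $t$ nor $f$.

*Step 4: the correction.* By (5.1), for large $n$, the mean of $g$ over the sphere through any point $z$ is at most $C\sigma\chi(z)$. Thus $|\Pi g|\le C\sigma\chi$ and $\int g\le C\sigma$. Put $\zeta:=\Pi g-g$. Integrating by parts and using (5.5),

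$$\mathbb E[V\cdot\nabla\zeta]=\int(g-\Pi g)(\rho\operatorname{div}V+V\cdot\nabla\rho)\ge\int g\rho\operatorname{div}V-C\sigma\sup_K|V| .$$

Together with (5.6), this bounds the left-hand side of (5.2) below by $-(C\sigma+C_m/n)\sup_K|V|$. Choose first $m$ and then $n$. ∎

### 5.3. Moving along a segment of potentials

**Proposition 7.** *Let $\psi_t=\psi_0+t\eta$, $0\le t\le1$, be regular, with $\gamma(\eta)=0$. Let $t_0\in(0,1)$, and assume that*

$$\nabla\psi_0(\overline{\mathbb S}_d)\subset\mathcal D(\psi_t)\quad\text{for all }t\in[t_0,1]. \tag{5.7}$$

*Then $\psi_{t_0}\preceq\psi_1$.*

*Proof.* Fix $\delta\in(0,1)$. For $t\in[t_0,1]$, a smooth function $\theta$, and a test function $f$, put $W=\nabla(\psi_t+\theta)(U)$ and $V=\nabla f\circ\nabla(\psi_t+\theta)$.

The map $\nabla\psi_t$ is open on $\mathbb S_d$, so it sends compact subsets of $\mathbb S_d$ into $\mathcal D(\psi_t)$. By Proposition 5(i), (5.7), and the compactness of $[t_0,1]$, there are constants $C_1$ and $C(r)$, $r<1$, such that

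$$f\circ\nabla\psi_0\le C_1\mathbb Ef(W)\ \text{ on }\overline{\mathbb S}_d,\qquad|V|\le C(r)\mathbb Ef(W)\ \text{ on }\{|z|\le r\}. \tag{5.8}$$

These bounds hold uniformly in $t$ and $f$, provided that $\sup|\nabla\theta|$ is below a threshold depending on $r$.

Suppose that $\theta$ is supported in $\{|z|\le r_1\}$, where $1/2<r_1<1$. Outside that ball, convexity of $f$ gives

$$t\,V\cdot\nabla\eta=\nabla f(\nabla\psi_t)\cdot(\nabla\psi_t-\nabla\psi_0)\ge-f(\nabla\psi_0)\ge-C_1\mathbb Ef(W). \tag{5.9}$$

Next, work in the space $L^2(\rho)$ of vector fields on $O=\{0<|z|<r_1\}$. Consider the fields $\rho^{-1}\operatorname{div}A$, with $A$ smooth, trace-free, and compactly supported in $O$. If a field $v$ is orthogonal to all of them, its distributional Jacobian has the form $b\,\mathrm{Id}$. For each $i$, choosing $j\ne i$ gives

$$\partial_ib=\partial_i\partial_jv_j=\partial_j\partial_iv_j=0 .$$

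As $O$ is connected, $b$ is constant and $v(z)=a+bz$. Consequently, every field orthogonal to these affine fields is a limit of fields $\rho^{-1}\operatorname{div}A$.

Choose $a\in\mathbb R^d$ and $b\in\mathbb R$ so that

$$Z:=\nabla\eta-(a+bz)\mathbf 1_{\{|z|\le1/2\}}$$

has this orthogonality property on $O$. This is a linear system whose matrix is invertible and does not depend on $r_1$. Since $\mathbb E\nabla\eta=0$ and $\gamma(\eta)=0$, its solution $(a,b)$ tends to zero as $r_1\to1$.

By (5.8) and (5.9), the difference $\mathbb E[V\cdot\nabla\eta]-\int V\cdot\operatorname{div}A$ is at least

$$-\Big\{\frac{C_1(1-r_1)}{t_0}+C(1/2)(|a|+|b|)+C(r_1)\,\|Z-\rho^{-1}\operatorname{div}A\|_{L^2(\rho)}\Big\}\,\mathbb Ef(W).$$

Choose first $r_1$ and then $A$ so that the expression in braces is at most $\delta/2$. Apply Proposition 6 with $\varepsilon\le\delta/(2C(r_1))$ small enough for (5.8) to hold at $r=1/2$ and $r=r_1$. The resulting invisible functions $\theta,\zeta$ satisfy

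$$\mathbb E[V\cdot\nabla(\eta+\zeta)]\ge-\delta\,\mathbb Ef(W)\quad\text{for all }t\in[t_0,1]\text{ and all }f. \tag{5.10}$$

Let $s=(1-t_0)/N$, with $N$ so large that $\psi_t+\theta+s\zeta$ is regular for every $t$. Convexity of $f$ and (5.10) give

$$\mathbb Ef\big(W+s\nabla(\eta+\zeta)(U)\big)\ge(1-s\delta)\,\mathbb Ef(W)\ge\mathbb Ef\big((1-s\delta)W\big).$$

For $t_0\le t\le1-s$, we thus have the chain

$$(1-s\delta)\psi_t\ \approx\ (1-s\delta)(\psi_t+\theta)\ \le_{\rm cx}\ \psi_{t+s}+\theta+s\zeta\ \approx\ \psi_{t+s}.$$

Concatenating $N$ such chains, suitably rescaled, gives $(1-s\delta)^N\psi_{t_0}\rightsquigarrow\psi_1$. Since $(1-s\delta)^N\ge1-\delta$ and $\delta$ is arbitrary, the claim follows. ∎

Condition (5.7) can be removed by pushing outward a few small caps of the ball, which barely affects the curves.

**Proposition 8.** *If $\varphi,\varphi'$ are regular and $\gamma(\varphi)=\gamma(\varphi')$, then $\varphi\preceq\varphi'$.*

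*Proof.* By compactness, there are $a,c>0$ such that every $\psi$ on the segment from $\varphi$ to $\varphi'$ has two properties:

- the closed $a$-neighborhood of $\nabla\psi(\overline{\mathbb S}_d)$ lies in $\mathcal X$;
- $v^\top\nabla^2\psi\,v\ge c\,|\nabla^2\psi\,v|$ on $\overline{\mathbb S}_d$, for all unit vectors $v$.

By subdividing the segment and using transitivity, we may assume that $|\nabla\varphi'-\nabla\varphi|\le ac/2$.

Fix a small $\varepsilon>0$ and a finite $\varepsilon$-net $\mathcal E=-\mathcal E$ of $\mathcal S_{d-1}$. Let $k$ be smooth and convex on $\mathbb R$, vanishing on $(-\infty,0]$, with $k'(1)=1$. Set

$$\kappa(z):=\sum_{e\in\mathcal E}h\,k\Big(\frac{e\cdot z-1+h}h\Big),$$

and let $\bar\kappa$ be the average of $\kappa$ over all rotations. Take $h>0$ so small that the caps $\{z\in\overline{\mathbb S}_d:e\cdot z\ge1-h\}$ are disjoint and cover at most a fraction $\varepsilon$ of the sphere. Then

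$$|\nabla\kappa|\le1,\qquad|\nabla\bar\kappa|\le\varepsilon,\qquad\nabla\kappa(e)=e\quad(e\in\mathcal E).$$

Both functions are smooth, convex, and even, and $\kappa-\bar\kappa$ is invisible. The potentials

$$\psi_t:=(1-t)(\varphi+a\bar\kappa)+t(\varphi'+a\kappa)$$

are therefore regular, and $\gamma(\psi_t)$ is constant.

For a unit vector $v$, let $z_v$ maximize $v\cdot\nabla\varphi$ on $\overline{\mathbb S}_d$. The gradient $\nabla^2\varphi\,v$ of this function never vanishes. So $z_v$ is the unit vector in the direction of $\nabla^2\varphi(z_v)v$, and $v\cdot z_v\ge c$. Choose $e\in\mathcal E$ within $\varepsilon$ of $z_v$. Then

$$v\cdot\nabla\psi_t(e)\ge\max_{\overline{\mathbb S}_d}v\cdot\nabla\psi_0+\frac{tac}2-C\varepsilon,$$

where $C$ is independent of $v,t,\varepsilon,h$. Comparing support functions shows that (5.7) holds with $t_0=4C\varepsilon/(ac)$.

Proposition 7 gives $\psi_{t_0}\preceq\psi_1\approx\varphi'+a\bar\kappa$. As $\varepsilon\to0$, we have $\psi_{t_0}\to\varphi$ and $\varphi'+a\bar\kappa\to\varphi'$ in $C^1$. Closedness of $\preceq$ completes the proof. ∎

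*Proof of Proposition 2 for $\mathcal P_c(\mathcal X)$.* Let $X,Y$ be centered with $\Gamma_X<\Gamma_Y$. Taking the supremum of its tangent planes, extend $\psi_X$ to a convex function on $\mathbb R^d$ with gradients in $\overline{\mathcal D(X)}$. Mollify at scale $1/n$, add $|z|^2/n$, and subtract a linear function to center the gradient. For large $n$, this gives regular potentials $\varphi_n$. Their gradients converge boundedly and almost everywhere to $\nabla\psi_X$, and they satisfy the assumptions of Proposition 5(ii). Construct $\varphi_n'$ from $Y$ in the same way.

Choose $\lambda<1$ such that $\lambda^{-2}\Gamma_X<\lambda\Gamma_Y$ and $\lambda^{-2}\overline{\mathcal D(X)}\subset\mathcal X$. For large $n$, the potential $\varphi:=\lambda^{-2}\varphi_n$ is regular, and $\gamma(\varphi)=\gamma(\lambda'\varphi_n')$ for some $\lambda'\in(0,\lambda)$. Propositions 5(ii) and 8 yield

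$$X\le_{\rm cx}\lambda\varphi\rightsquigarrow\lambda'\varphi_n'\le_{\rm cx}Y. \qquad ∎$$

## 6. Unbounded distributions

### 6.1. Reduction to compact supports

A spread cannot make an unbounded distribution bounded. A finite chain can, because a tail concentrated in a few directions has the same curves as a lighter spherical one.

**Proposition 9.** *Let $X\in\mathcal P_{1+}$ be centered and let $\varepsilon>0$. There are $X^-,X^+\in\mathcal P_c(\mathbb R^d)$ such that $X^-\le_{\rm cx}X\rightsquigarrow X^+$ in $\mathcal P_{1+}$ and $|\Gamma_{X^\pm}-\Gamma_X|\le\varepsilon$.*

*Proof.* By Proposition 5(i) and $f(\lambda x)\le\lambda f(x)$, a vector $Z$ uniform on a sufficiently small centered ball satisfies $Z\le_{\rm cx}X$. Take $Z$ independent of $X$, and set

$$X^-:=\lambda\,\mathbb E[X\mid\mathcal F]+(1-\lambda)Z,$$

with $\mathcal F$ a finite sub-$\sigma$-field of $\sigma(X)$ and $0<\lambda<1$. Then $X^-\le_{\rm cx}X$, and $\mathbb E|X^--X|$ can be made arbitrarily small.

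To construct $X^+$, let $X=\nabla\psi(U)\in L^p$ with $1<p<\infty$. Put $\nu:=(d+1)/2$, so that $\mathrm P(U_1>1-h)\asymp h^\nu$ as $h\to0$. For large $T$, define

$$\psi_T(z):=\inf_{z'\in\mathbb S_d}\{\psi(z')+T|z-z'|\},\qquad\kappa_T(z):=\sum_{i=1}^dk_T(z_i),$$

where $k_T$ is the even convex function with $k_T(0)=0$ and

$$k_T'(t)=(1-t)^{-\nu/p}\,\mathbf 1_{\{(1-t)^{-\nu/p}>T\}}\quad\text{for almost all }t\in[0,1).$$

The vector $X_T:=\nabla\psi_T(U)$ satisfies $|X_T|\le T$, and $X_T=X$ on $\{|X|\le T\}$. Hence $\Delta:=T^{-p}U-\mathbb EX_T$ is uniformly $o(T^{1-p})$. Set

$$W:=X_T+\Delta+\nabla\kappa_T(U).$$

This vector is centered, and it is absolutely continuous because its potential is strongly convex.

For $y\ge T$, the $2d$ events $\{(1\mp U_i)^{-\nu/p}>y\}$ are disjoint and have probabilities of order $y^{-p}$. It follows that $W\in\mathcal P_{1+}$ and that $\mathbb E|W-X|\to0$ as $T\to\infty$.

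On each of these events, $W$ lies within $2T$ of $\pm y'e_i$ for some $y'>y$, where $e_i$ is the $i$th coordinate vector. Given a test function $f$, each event provides such a value of $W$ at which $f\le Cy^p\,\mathbb Ef(W)$. When $y\ge4\sqrt d\,T$, the convex hull of these $2d$ values contains the centered ball of radius $y/(2\sqrt d)$. Using also $f(\lambda x)\le\lambda f(x)$, we obtain

$$f(x)\le C\big(|x|^p+T^{p-1}|x|\big)\,\mathbb Ef(W)\quad\text{for all }x, \tag{6.1}$$

with $C$ independent of $T$ and $f$.

The event $\Omega_T:=\{|X|>T\}\cup\{\nabla\kappa_T(U)\ne0\}$ has probability $O(T^{-p})$. By (6.1) and Hölder's inequality, $\mathbb E[f(X)\mathbf 1_{\Omega_T}]\le o(1)\mathbb Ef(W)$. Outside $\Omega_T$ we have $X=W-\Delta$. There, for fixed $\lambda\in(0,1)$, (6.1) gives

$$f(\lambda X)\le\lambda f(W)+(1-\lambda)f\Big(-\frac{\lambda\Delta}{1-\lambda}\Big)\le\lambda f(W)+o(1)\mathbb Ef(W).$$

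Both errors are uniform in $f$. Hence $\lambda X\le_{\rm cx}W$ for large $T$.

Let $\overline W$ be obtained from $W$ by replacing $\kappa_T$ with its rotational average $\bar\kappa_T$. The density of $1-|S_1|$ is of order $y^{\nu-2}$ on $(0,1)$. For $|z|=r$, therefore,

$$|\nabla\bar\kappa_T(z)|\le d\,\mathbb E(1-r|S_1|)^{-\nu/p}\le C\int_0^1(1-r+y)^{-\nu/p}y^{\nu-2}\,dy .$$

Put $\beta:=1-1/p$. The last integral is bounded if $\nu\beta>1$. It is $O(1+|\log(1-r)|)$ if $\nu\beta=1$, and $O((1-r)^{\nu\beta-1})$ if $\nu\beta<1$. So $\overline W$ is bounded in the first case. In the other two, it belongs to $L^q$ whenever $1-1/q<\nu\beta$.

The functions $\kappa_T$ and $\bar\kappa_T$ are even and convex, with the same spherical means. Thus

$$X\le_{\rm cx}W/\lambda\approx\overline W/\lambda ,$$

and the change in $\Gamma$ is arbitrarily small for $\lambda$ near one and $T$ large. Since $\nu\ge3/2$, this operation either produces a bounded vector or lets us replace $\beta$ by $5\beta/4$. Finitely many repetitions give $X^+$. ∎

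*Proof of Proposition 2 for $\mathcal P_{1+}$.* Let $X,Y$ be centered with $\Gamma_X<\Gamma_Y$. Choose $X^+$ and $Y^-$ as in Proposition 9, with $\Gamma_{X^+}<\Gamma_{Y^-}$. The compactly supported case gives $X\rightsquigarrow X^+\rightsquigarrow Y^-\le_{\rm cx}Y$. ∎

### 6.2. Sharpness of the moment condition

**Proposition 10.** *An integrable, absolutely continuous $X$ belongs to $\mathcal P_{1+}$ if and only if $\overline\Lambda_X(1-h)=O(h^\beta)$ as $h\to0$ for some $\beta>0$. Consequently, Propositions 2 and 3 fail on every class of integrable, absolutely continuous distributions that strictly contains $\mathcal P_{1+}$.*

*Proof.* Write $X=\nabla\psi(U)$, so that $\overline\Lambda_X(1-h)=\mathbb E[S\cdot X\,\mathbf 1_{\{R>1-h\}}]$. Necessity follows from Hölder's inequality.

For sufficiency, assume $\beta\le1$ and translate $X$ so that $\psi\ge0=\psi(0)$. The inequality $\nabla\psi(z)\cdot(z'-z)\le\psi(z')$, maximized over $|z'|\le1/2$, gives

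$$|X|\le2\,U\cdot X+C\le2\,S\cdot X+C .$$

Hence $\mathbb E[|X|\mathbf 1_{\{R>1-h\}}]=O(h^\beta)$.

Moreover, $\psi$ is Lebesgue integrable, since $0\le\psi(z)\le z\cdot\nabla\psi(z)$. Jensen's inequality on small balls gives $\psi(z)\le C(1-|z|)^{-d}$. By convexity, $|X|\le C(1-R)^{-d-1}$. Summing over dyadic values of $1-R$,

$$\mathbb E|X|^{1+\varepsilon}\le C\sum_{j\ge0}2^{j(d+1)\varepsilon}\,2^{-j\beta}<\infty\qquad\text{for }0<\varepsilon<\beta/(d+1).$$

The indicator of $X\notin\mathcal P_{1+}$ is therefore a center-outward index. It satisfies the transfer principle, because $|x|^p$ is convex. It violates (1.1) when $X\notin\mathcal P_{1+}$ and $Y$ is bounded, with the same mean and larger $\Gamma$. ∎

## 7. Estimation

The surviving index is available at no extra cost once center-outward ranks have been computed. For observations $X_1,\dots,X_n$ and gridpoints $\mathfrak g_1,\dots,\mathfrak g_n$ in the unit ball, its empirical version is the value of the usual assignment problem,

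$$\widehat\Gamma^{(n)}:=\max_\pi\frac1n\sum_{i=1}^nX_i\cdot\mathfrak g_{\pi(i)},$$

where $\pi$ ranges over permutations. This is a convex, permutation-invariant function of the observations. Every doubly stochastic matrix is a mixture of permutation matrices, so averaging the observations by such a matrix cannot increase $\widehat\Gamma^{(n)}$. The transfer principle thus holds exactly at every sample size. The uniqueness statement, on the other hand, concerns populations, and we make no such claim for a fixed $n$.
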